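# A SHORT PROOF OF THE POWER BOUND FOR THE DATA-DRIVEN HAAR TEST OF LINEARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spokoiny's Haar test of a linear regression hypothesis detects smooth alternatives at the optimal adaptive rate. We give a short proof of his power theorem, based on Chebyshev's inequality, Pythagoras' theorem and Lagrange interpolation. It treats Gaussian and non-Gaussian errors together, needs four moments instead of six, and gives an explicit separation constant under weaker design conditions. The level of the test is treated separately.

**AMS Subject Classification.** 62G10; Secondary 62G08.

*Keywords and phrases:* adaptive test, Haar basis, linear hypothesis, separation rate

## 1. Introduction

Consider observations
$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n,\tag{1.1}$$
with a deterministic design $0\le X_1\le\dots\le X_n\le1$ and i.i.d. centered errors of unknown variance $\sigma^2>0$. The hypothesis is that $f(x)=a+bx$ for some $a,b$. A test $\phi$ should keep $\boldsymbol P_f(\phi=1)$ near a given $\alpha_0\in(0,1)$ for linear $f$. It should also make $\boldsymbol P_f(\phi=0)$ small for all smooth $f$ that are far enough from the linear functions.

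Ingster (1982, 1993) showed that the critical distance for smoothness $s$ is of order $n^{-2s/(4s+1)}$, and that a $\chi^2$-test attains it. For unknown $s$, Spokoiny (1996) proved in the white noise model that $n$ has to be replaced by $n/\sqrt{\log\log n}$. Spokoiny (2001), cited below as [S], constructed a Haar test for (1.1). His main result, Theorem 3.3 of [S], is a power bound which yields this rate. Other adaptive tests are due to Horowitz and Spokoiny (2001), Baraud, Huet and Laurent (2003), and Guerre and Lavergne (2005). They use different statistics, and we know of no second proof of the theorem of [S].

The original proof uses exponential inequalities for Gaussian quadratic forms and a compactness argument over a set of measures. Non-Gaussian errors require a further Gaussian approximation, which is only outlined there. Our aim is to remove these three tools. Two observations suffice.

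- The power bound involves a single resolution level, whose signal exceeds its noise by a factor tending to infinity. One second moment inequality therefore controls both the test statistic and the variance estimate, whatever the error law.
- The average of a polynomial over the design points of a cell is one of its values in that cell. Interpolation on alternate cells then bounds the polynomial by its averages, uniformly in the design.

We keep from [S] the plan of finding one level with large coefficients. The comparison of a polynomial with its averages goes back to Ingster (1993). Second moment bounds on power are standard for other tests; see Guerre and Lavergne (2005) and Arias-Castro, Pelletier and Saligrama (2018). Turning averages into point values is a known device in interpolation theory; see Bruni Bruno and Erb (2023, Proposition 3.1).

Section 2 recalls the test. Section 3 states the results, numbered as in [S]. **The whole proof of the main theorem consists of Sections 4.1–4.3 and Lemma 5.1**, and it quotes no result from the literature. The rest of Section 4 concerns the design condition, the level and the rate. The Appendix holds the facts about quadratic forms.

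## 2. Testing procedure

### 2.1. Preliminaries

A function is identified with the vector of its values at the design points. We write $\|\cdot\|$ for the Euclidean norm, without a factor $1/n$, and for the operator norm.

Let $\mathcal I_j=\{(j,k):0\le k<2^j\}$. The *cells of level* $j$ are the intervals $A_I=[k2^{-j},(k+1)2^{-j})$, $I\in\mathcal I_j$, the last one being closed. Let $M_I$ count the design points in $A_I$. The finest level $J=j(n)\ge2$ satisfies $2^{J+1}<n$, and all its cells are assumed to contain design points. In asymptotic statements $J\to\infty$ and $2^J/n\to0$. The choice suggested in [S] is
$$J=\lfloor\log_2n-\log_2\log_2n\rfloor.\tag{2.1}$$

The Haar function $\psi_I$ equals $M_I^{-1/2}$ on the left half of $A_I$, $-M_I^{-1/2}$ on the right half, and zero elsewhere. The matrix $\Psi_j=(\psi_I,\ I\in\mathcal I_j)$ has orthonormal columns. With $X=(X_1,\dots,X_n)^\top$, put
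$$\Psi(j)=\bigl(n^{-1/2}\mathbf 1,\ X/\|X\|,\ \Psi_0,\dots,\Psi_j\bigr),\qquad V(j)=\bigl(\Psi(j)^\top\Psi(j)\bigr)^-,$$
where the minus sign denotes the Moore–Penrose inverse.

Let $\mathcal L_0$ be the space of linear functions and $\mathcal L_{j+1}$ the column space of $\Psi(j)$. Thus $\mathcal L_j$ is spanned by $x$ and the functions that are constant on the cells of level $j$. The orthogonal projector onto $\mathcal L_j$ is denoted by $\Pi_j$.

### 2.2. Test statistics

The least squares coefficients of $Y$ are $V(j)\Psi(j)^\top Y$. Let $W_j$ consist of the rows of $V(j)\Psi(j)^\top$ indexed by $\mathcal I_j$, and set
$$\boldsymbol\theta_j^*=W_jf,\qquad V_j=W_jW_j^\top,\qquad w_j=\sqrt{2\operatorname{tr}V_j^2}.$$
Then $V_j$ is the $\mathcal I_j\times\mathcal I_j$ block of $V(j)$. The test is
$$T_j=\frac{\|W_jY\|^2-\widehat\sigma^2\operatorname{tr}V_j}{\widehat\sigma^2w_j},\qquad T^*=\max_{0\le j\le J}|T_j|,\qquad\phi^*=\mathbf 1(T^*>\lambda),$$
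with $T^*=\infty$ if $\widehat\sigma=0$.

### 2.3. Estimation of $\sigma^2$

The estimate is that of Gasser, Sroka and Jennen-Steinmetz (1986). Put $a_i=(X_{i+1}-X_i)/(X_{i+1}-X_{i-1})$, with $0/0=1/2$, and $b_i=1-a_i$. Then
$$\widehat\sigma^2=\frac{\|RY\|^2}{n-2},\qquad(RY)_i=\frac{a_iY_{i-1}+b_iY_{i+1}-Y_i}{\sqrt{a_i^2+b_i^2+1}},\quad 2\le i\le n-1.$$

### 2.4. Critical value $\lambda$

Let $T_1^*,\dots,T_M^*$ be independent simulations of $T^*$ with $f=0$ and standard normal errors. The critical value $\lambda$ is the smallest $t$ such that at most $\alpha_0M$ of them exceed $t$. We write
$$\lambda_n=\max\{\lambda,\,2\sqrt{\log J}\}.$$
Since $\lambda$ is independent of the data, it is treated as a fixed number in Proposition 3.1 and Theorem 3.3.

## 3. Main results

Throughout, $\boldsymbol E\xi_i^4\le\mu\sigma^4$. The assumption $\boldsymbol E|\xi_i^2-\sigma^2|^3\le C_6\sigma^6$ of [S] gives this with $\mu=1+C_6^{2/3}$. We use the following design conditions.

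- **(D1)** $0<C_*\le2^jM_I/n\le C^*$ for all $I\in\mathcal I_j$ and $j\le J$.
- **(D2)** $\|V_j\|\le C_V$ for all $j\le J$.
- **(D3)** $X_{i+1}-X_i\le D/n$ for all $i$.

*Remark 3.1.* Condition (D) of [S] implies (D1)–(D3). It also requires a lower bound on $\operatorname{tr}V_j^2$, and it has $\|V(j)\|\le C_V$ in place of (D2). The difference matters. By Lemma 4.4, under (D1) the norm $\|V(J-3)\|$ is unbounded as $J\to\infty$, whereas (D1)–(D3) do hold for regular designs.

### 3.1. Behavior under the null

In this subsection $\Psi(J)$ has full column rank. The same property is used in (2.12) of [S] to eliminate the linear trend.

**Theorem 3.1.** *For linear $f$ and Gaussian errors, $\boldsymbol P_f(\phi^*=1)$ does not depend on $f$ or $\sigma$. It is at most $(\lfloor\alpha_0M\rfloor+1)/(M+1)$, with equality if $2^{J+2}\le n$.*

**Theorem 3.2.** *Under (D1) and (D2), every linear $f$ satisfies*
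$$\boldsymbol P_f(\phi^*=1)\le\alpha_0+\frac1{M+1}+C\,(2^J/n)^{1/14},$$
*where $C$ depends only on $\mu,C_*,C_V$. Moreover, $\boldsymbol P(\lambda>3\sqrt{\log J})\to0$ uniformly in $M$.*

### 3.2. Sensitivity of the test

As in [S], the alternative is twice continuously differentiable, with
$$\int_0^1|f''|^2\le L^2,\qquad8D^3L^2\le\sigma^2n^3.\tag{3.1}$$

**Proposition 3.1.** *Assume (D3) and (3.1). If $\|\boldsymbol\theta_j^*\|^2\ge2\lambda_n\sigma^2w_j$ for some $j\le J$, then*
$$\boldsymbol P_f(\phi^*=0)\le\delta(n):=\frac{C\mu}{\sqrt{\log J}},$$
*where $C$ is an absolute constant.*

The threshold $2\lambda_n$ is smaller than the threshold $3(\lambda_n^{1/2}+1)^2$ of [S].

### 3.3. Power against a smooth alternative

Fix an integer $s\ge1$. Let $j_0$ be the least integer with $m:=2^{j_0}\ge2s$. Let $\mathcal P_s(k)$ consist of the functions that are polynomials of degree less than $s$ on each cell of level $k$. Put
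$$\rho(f)=\|f-\Pi_0f\|,\qquad r_s(j)=\min_{g\in\mathcal P_s(j-j_0)}\|f-g\|,\qquad K=\sqrt{m^{2s+1}C^*/C_*}.$$
A larger $j_0$, which [S] permits, can only increase $r_s(j)$.

**Theorem 3.3.** *Assume (D1)–(D3) and (3.1), and let $\kappa=(K+1)(1+\sqrt{7C_V})$. If*
$$\rho(f)\ge\kappa\Bigl(r_s(j)+\sigma\sqrt{2^{j/2}\lambda_n}\Bigr)\tag{3.2}$$
*for some $j$ with $j_0\le j\le J$, then $\boldsymbol P_f(\phi^*=0)\le\delta(n)\to0$, with $\delta(n)$ from Proposition 3.1.*

*Remark 3.2.* This is Theorem 3.3 of [S] under weaker assumptions. Three conventions should be made explicit.

- The norm is the unnormalized one of formula (3.5) of [S]. Dividing the norms in (3.2) by $\sqrt n$ would only strengthen the hypothesis.
- The factor $\sigma$ is forced by the scale invariance of the test. It appears in Lemma 4.6 of [S] but not in the printed theorem, whose form is recovered by replacing $\kappa$ with $\kappa\max\{1,\sigma\}$.
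- The constant $\kappa$ depends on the fixed integer $s$, as it does in [S] through Lemma 4.7 there.

**Corollary 3.1.** *Let $X_i=i/n$, let $J$ be given by (2.1), and fix $\sigma$. There is a constant $C_s$, depending only on $s$, such that $\boldsymbol P_f(\phi^*=0)\to0$ uniformly over all $f$ that satisfy (3.1) with $D=1$, $\int_0^1|f^{(s)}|^2\le1$, and*
$$n^{-1/2}\rho(f)\ge C_s\bigl(\sigma^2n^{-1}\sqrt{\log\log n}\bigr)^{2s/(4s+1)}.$$

## 4. Proofs

The statistics $T_j$ do not change when $Y$ is divided by $\sigma$, so we take $\sigma=1$ except in Section 4.6. In Sections 4.1–4.3 the letter $C$ denotes absolute constants.

### 4.1. Properties of the estimate $\widehat\sigma^2$

**Lemma 4.1.** *If $f=0$, or if (D3) and (3.1) hold, then $\boldsymbol E(\widehat\sigma^2-1)^2\le C\mu/n$.*

*Proof.* We first check that $\|Rf\|\le1$, which is trivial for $f=0$. Let $h=X_i-X_{i-1}$ and $h'=X_{i+1}-X_i$. By the mean value theorem, there are $y,y'\in[X_{i-1},X_{i+1}]$ with
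$$|(Rf)_i|\le\frac{hh'}{h+h'}\,|f'(y')-f'(y)|\le\frac D{2n}\Bigl(\frac{2D}n\int_{X_{i-1}}^{X_{i+1}}|f''|^2\Bigr)^{1/2}.$$
(If $h=h'=0$, the left side vanishes.) Squaring and summing gives $\|Rf\|^2\le D^3L^2/n^3\le1$.

The rows of $R$ are unit vectors, and each overlaps at most four others. Hence $\operatorname{tr}RR^\top=n-2$ and $\operatorname{tr}(RR^\top)^2\le5n$. Lemma 5.1 with $W=R$ now gives $\boldsymbol E(\|RY\|^2-(n-2))^2\le C\mu n$. □

### 4.2. Proof of Proposition 3.1

Write $t=\|\boldsymbol\theta_j^*\|^2$ and $w=w_j$, so that $t\ge2\lambda_nw$. If the test accepts, then $\|W_jY\|^2\le\widehat\sigma^2(\operatorname{tr}V_j+\lambda_nw)$. This implies
$$Z:=(\widehat\sigma^2-1)(\operatorname{tr}V_j+\lambda_nw)-\bigl(\|W_jY\|^2-t-\operatorname{tr}V_j\bigr)\ge t-\lambda_nw\ge t/2.$$
By Cauchy–Schwarz, $\operatorname{tr}V_j\le2^{j/2}w\le\sqrt n\,w$. Lemmas 4.1 and 5.1 therefore give
$$\boldsymbol EZ^2\le C\mu\,(w^2+\lambda_n^2w^2/n+wt).$$
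By Chebyshev's inequality,
$$\boldsymbol P_f(\phi^*=0)\le\frac{4\boldsymbol EZ^2}{t^2}\le C\mu\Bigl(\frac1{\lambda_n^2}+\frac1n+\frac1{\lambda_n}\Bigr)\le\frac{C\mu}{\sqrt{\log J}}.\qquad\square$$

### 4.3. Proof of Theorem 3.3

**Lemma 4.2.** *Let an interval $A$ be cut into $m\ge2s$ equal parts, each containing a design point. Let $p$ be a polynomial of degree less than $s$, and let $\bar p_k$ be its average over the design points of the $k$th part. Then $\sup_A|p|\le m^s\max_k|\bar p_k|$.*

*Proof.* By the intermediate value theorem, $\bar p_k=p(t_k)$ for some $t_k$ in the $k$th part. The $s$ nodes $t_1,t_3,\dots,t_{2s-1}$ are at least $|A|/m$ apart. Each of their $s$ Lagrange polynomials is therefore bounded by $m^{s-1}$ on $A$. □

**Lemma 4.3.** *Under (D1), for $j_0\le j\le J$,*
$$\rho(f)\le(K+1)\,r_s(j)+K\Bigl(\sum_{\ell<j}\|\boldsymbol\theta_\ell^*\|^2\Bigr)^{1/2}.$$

*Proof.* Put $u=f-\Pi_0f$ and $d_\ell=\|f-\Pi_\ell f\|$. The least squares fit splits as $\Pi_{\ell+1}f=h+\Psi_\ell\boldsymbol\theta_\ell^*$ with $h\in\mathcal L_\ell$. Its residual is orthogonal to the orthonormal columns of $\Psi_\ell$. Hence
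$$d_\ell^2\le\|f-h\|^2=d_{\ell+1}^2+\|\boldsymbol\theta_\ell^*\|^2.$$
Summing over $\ell<j$ gives
$$\|\Pi_ju\|^2=d_0^2-d_j^2\le\sum_{\ell<j}\|\boldsymbol\theta_\ell^*\|^2.\tag{4.1}$$

Let $g$ attain the minimum in $r_s(j)$, and set $v=g-\Pi_0f$. We claim that $\|v\|\le K\|\Pi_jv\|$. For $s=1$ this is clear, because $v\in\mathcal L_j$ and $K\ge1$. For $s\ge2$, the function $v$ is a polynomial of degree less than $s$ on each cell $A$ of level $j-j_0$. Let $\bar v_I$ denote its design averages on the $m$ cells $A_I\subset A$ of level $j$. Lemma 4.2 and (D1) give
$$\sum_{X_i\in A}v^2(X_i)\le mC^*n2^{-j}\,m^{2s}\max_{A_I\subset A}\bar v_I^2\le K^2\sum_{A_I\subset A}M_I\bar v_I^2.$$
Now $\sum_{I\in\mathcal I_j}M_I\bar v_I^2$ is the squared norm of the projection of $v$ onto the step functions of level $j$. These form a subspace of $\mathcal L_j$, so summing over $A$ proves the claim.

Since $\|u-v\|=r_s(j)$, we obtain
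$$\rho(f)=\|u\|\le r_s(j)+K\|\Pi_jv\|\le(K+1)r_s(j)+K\|\Pi_ju\|,$$
and (4.1) completes the proof. □

To prove the theorem, suppose that $\|\boldsymbol\theta_\ell^*\|^2<2\lambda_nw_\ell$ for every $\ell<j$. By (D2), $w_\ell\le\sqrt2\,C_V2^{\ell/2}$, so
$$\sum_{\ell<j}\|\boldsymbol\theta_\ell^*\|^2<\frac{2\sqrt2}{\sqrt2-1}\,C_V\lambda_n2^{j/2}<7C_V\lambda_n2^{j/2}.$$
Lemma 4.3 then contradicts (3.2). Some level therefore satisfies the hypothesis of Proposition 3.1, and Theorem 3.3 follows. □

### 4.4. The design condition

Let $v$ be linear on a cell $A$ of level $k$, and let the bounds in (D1) hold at level $k+2$. Lemma 4.2 with $s=2$ and $m=4$ gives
$$\sup_Av^2\le\frac{2^{k+10}}{C_*n}\sum_{X_i\in A}v^2(X_i).\tag{4.2}$$

**Lemma 4.4.** *If the bounds in (D1) hold up to level $j+3$, then $\Psi(j)$ has full column rank and*
$$\|V_j\|\le2^{11}C^*/C_*,\qquad\|V(j)\|\ge C_*4^j/2.$$

*Proof.* Let $v$ be the combination of the basis functions in $\Psi(j)$ with coefficient vector $\theta$. It is linear on each cell of level $j+1$. If it vanishes on the design, then by (4.2) it vanishes on $[0,1]$, and so $\theta=0$. This proves full rank.

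For $I\in\mathcal I_j$, the jump of $v$ at the midpoint of $A_I$ has size $2|\theta_I|M_I^{-1/2}$. By (4.2),
$$\theta_I^2\le M_I\sup_{A_I}v^2\le2^{11}\frac{C^*}{C_*}\sum_{X_i\in A_I}v^2(X_i).$$
Summing over $I$ with $v=\Pi_{j+1}y$ gives $\|W_jy\|^2\le2^{11}(C^*/C_*)\|y\|^2$ for every $y$. This is the first bound.

Finally, let $v(x)$ be $x$ minus the left endpoint of its cell of level $j+1$. Then $\|v\|^2\le n4^{-j-1}$, while $\|\theta\|^2\ge\|X\|^2\ge C_*n/8$. The second bound follows from $\|V(j)\|\ge\|\theta\|^2/\|v\|^2$. □

For $X_i=i/n$ and $2^{J+4}\le n$, the bounds in (D1) hold up to level $J+3$ with $C_*=1/2$ and $C^*=3/2$. So this design has full rank and satisfies (D1)–(D3) with absolute constants.

### 4.5. Proof of Theorems 3.1 and 3.2

By full rank, every $W_j$ annihilates linear functions, and so does $R$. We may thus take $f=0$.

*Gaussian errors.* The variables $T^*,T_1^*,\dots,T_M^*$ are i.i.d. Rejection places $T^*$ among the $\lfloor\alpha_0M\rfloor+1$ largest of them, however ties are broken. This gives the upper bound, with equality if $T^*$ has no atoms.

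The rows of $R$ with even index are linearly independent. If $2^{J+2}\le n$, this gives $\operatorname{rank}R>2^J\ge\operatorname{rank}W_j\ge1$. Then no form $\|W_jy\|^2-c\|Ry\|^2$ vanishes identically, so $T^*$ has no atoms. Theorem 3.1 is proved.

*General errors.* We use Lindeberg's replacement method, as [S] does, but with a smoothing width that depends on the level. Constants may now depend on $\mu,C_*,C_V$. Put $\epsilon_j=2^j/n$ and $\delta_j=\epsilon_j^{1/7}$. A tilde refers to standard normal errors.

**Step 1: matrix entries.** Let $e_i$ be the coordinate vectors, and put
$$\Lambda_k=\max_i\|\Pi_ke_i\|=\sup\{\max_i|v_i|:\ v\in\mathcal L_k,\ \|v\|\le1\}.$$
By (4.2), $\Lambda_k\le C\epsilon_k^{1/2}$ for $k\le J-2$. Every $v\in\mathcal L_{k+1}$ splits as $h+\Psi_kW_kv$ with $h\in\mathcal L_k$. Hence
$$\Lambda_{k+1}\le(1+C_V^{1/2})\Lambda_k+(C_V\epsilon_k/C_*)^{1/2}.$$
Three applications extend the bound on $\Lambda_k$ to $k\le J+1$. Since $W_j=W_j\Pi_{j+1}$, we get $\|W_je_i\|^2\le C\epsilon_j$.

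Next, $W_j\Psi_j$ is the identity, so $\|W_j^\top z\|\ge\|z\|$ for all $z$, and $w_j^2\ge2^{j+1}$. The matrix $B_j=W_j^\top W_j/w_j=(b_{j,ik})$ therefore satisfies
$$\sum_ib_{j,ii}^2\le C\epsilon_j,\qquad\max_i\sum_kb_{j,ik}^2\le C/n,\qquad\operatorname{tr}B_j\le2^{j/2}.\tag{4.3}$$

**Step 2: removing the diagonal.** Put $Q_j=\sum_{i\ne k}b_{j,ik}\xi_i\xi_k$ and $\Delta_j=\sum_ib_{j,ii}(\xi_i^2-1)$. Then $\boldsymbol EQ_j^2\le1$ and
$$\widehat\sigma^2(T_j-Q_j)=\Delta_j-(\widehat\sigma^2-1)(\operatorname{tr}B_j+Q_j).$$
By (4.3) and Lemma 4.1, both terms on the right have absolute mean at most $C\epsilon_j^{1/2}$. Also $\boldsymbol P(\widehat\sigma^2<1/2)\le C/n$. By Markov's inequality, the event
$$\mathcal E=\{|T_j-Q_j|\le\delta_j\text{ and }|\Delta_j|\le\delta_j\text{ for all }j\le J\}$$
fails with probability at most $C/n+C\sum_j\epsilon_j^{1/2}/\delta_j\le C\epsilon_J^{5/14}$. This holds under both error laws.

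**Step 3: replacement.** Fix $t\ge0$ and a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. Define
$$F=\prod_{j\le J}\chi\Bigl(\frac{Q_j-t}{\delta_j}\Bigr)\chi\Bigl(\frac{-Q_j-t}{\delta_j}\Bigr).$$
Replace the errors by standard normal variables one at a time. Each $Q_j$ is affine in the $i$th error. Its slope $Z_j=2\sum_{k\ne i}b_{j,ik}\xi_k$ is independent of that error, and $\boldsymbol EZ_j^4\le C/n^2$ at every stage by (4.3).

The third derivative of $F$ in the $i$th error is at most $C(\sum_j|Z_j|/\delta_j)^3$ in modulus. The first two moments of the two laws agree. Taylor's formula at zero and Minkowski's inequality thus give
$$|\boldsymbol EF-\widetilde{\boldsymbol E}F|\le Cn\Bigl(n^{-1/2}\sum_j\delta_j^{-1}\Bigr)^3\le Cn^{-1/14}.$$

**Step 4: conclusion.** Put $G_j=Q_j+\Delta_j$. On $\mathcal E$, the inequality $F>0$ implies $T^*\le t$. Also on $\mathcal E$, if $T^*\le t$ and $F<1$, then $\bigl||G_j|-t\bigr|\le3\delta_j$ for some $j$. For normal errors, Lemma 5.2(a) bounds the probability of the last event by $C\sum_j\delta_j^{1/2}\le C\epsilon_J^{1/14}$. Combining these facts with Steps 2 and 3,
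$$\boldsymbol P(T^*>t)\le\widetilde{\boldsymbol P}(T^*>t)+C\epsilon_J^{1/14}\qquad\text{for all }t\ge0.$$
Take $t=\lambda$, average over the simulations, and apply Theorem 3.1. This proves the bound on the level.

For the critical value, the eigenvalues of $B_j$ are at most $C_V2^{-j/2}$. Apply Lemma 5.2(b) to each $G_j$ with $x=2\log(j+1)+(\log J)^{1/4}$. The exceptional probabilities have sum $o(1)$, and outside these events $\max_j|G_j|\le(2+o(1))\sqrt{\log J}$. On $\mathcal E$ we have $|T_j-G_j|\le2$. Hence $\widetilde{\boldsymbol P}(T^*>3\sqrt{\log J})\to0$. Finally, Markov's inequality gives $\boldsymbol P(\lambda>t)\le\widetilde{\boldsymbol P}(T^*>t)/\alpha_0$. □

### 4.6. Proof of Corollary 3.1

For large $n$ the design conditions hold by Section 4.4. On a cell $A$ of length $h=2^{j_0-j}$, the Taylor polynomial $g$ of degree $s-1$ satisfies $|f-g|^2\le h^{2s-1}\int_A|f^{(s)}|^2$. Hence $r_s(j)^2\le C^*nh^{2s}$.

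Put $\gamma=\sigma^2n^{-1}\sqrt{\log\log n}$, and choose $j$ with $2^j\le\gamma^{-2/(4s+1)}<2^{j+1}$. Then $j_0\le j\le J$ for large $n$. By Theorem 3.2 we may restrict attention to $\lambda\le3\sqrt{\log J}$. For such $\lambda$, the right side of (3.2) is at most $C_s\sqrt n\,\gamma^{2s/(4s+1)}$, and Theorem 3.3 applies. □

## 5. Appendix

### 5.1. A second moment bound for quadratic forms

**Lemma 5.1.** *Let $Y=f+\xi$, where the $\xi_i$ are independent with mean $0$, variance $1$ and $\boldsymbol E\xi_i^4\le\mu$. For a matrix $W$ with $n$ columns, put $U=WW^\top$ and $w=\sqrt{2\operatorname{tr}U^2}$. Then*
$$\boldsymbol E\bigl(\|WY\|^2-\|Wf\|^2-\operatorname{tr}U\bigr)^2\le8w\|Wf\|^2+2\mu w^2.$$

*Proof.* With $A=W^\top W$, the variable in brackets is $2f^\top A\xi+(\xi^\top A\xi-\operatorname{tr}A)$. The first term has second moment $4\|Af\|^2\le4w\|Wf\|^2$. The second has second moment
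$$2\sum_{i\ne k}a_{ik}^2+\sum_ia_{ii}^2(\boldsymbol E\xi_i^4-1)\le2\mu\operatorname{tr}A^2=\mu w^2.$$
Now use $(x+y)^2\le2x^2+2y^2$. □

### 5.2. Gaussian quadratic forms

The following known facts are needed only in Section 4.5. For normal errors, diagonalizing $B_j$ puts $G_j$ in the form considered here.

**Lemma 5.2.** *Let $G=\sum_k\nu_k(z_k^2-1)$ with independent standard normal $z_k$, $\nu_k\ge0$ and $2\sum_k\nu_k^2=1$. Then:*

*(a) $\sup_t\boldsymbol P(|G-t|\le\delta)\le C\sqrt\delta$ for all $\delta>0$, with an absolute constant $C$;*

*(b) $\boldsymbol P(|G|>\sqrt{2x}+2x\max_k\nu_k)\le2e^{-x}$ for all $x>0$.*

*Proof.* Esseen's (1968) inequality bounds the left side of (a) by $C\delta\int_{-1/\delta}^{1/\delta}|\varphi(u)|\,du$, where $\varphi$ is the characteristic function of $G$. Here
$$|\varphi(u)|=\prod_k(1+4\nu_k^2u^2)^{-1/4}\le(1+2u^2)^{-1/4}\le|u|^{-1/2},$$
which gives (a). Part (b) is Lemma 1 of Laurent and Massart (2000). □

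## References

[1] Arias-Castro, E., Pelletier, B. and Saligrama, V. (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. *J. Nonparametr. Stat.* **30** 448–471. arXiv:1607.08156.

[2] Baraud, Y., Huet, S. and Laurent, B. (2003). Adaptive tests of linear hypotheses by model selection. *Ann. Statist.* **31** 225–251.

[3] Bruni Bruno, L. and Erb, W. (2023). Polynomial interpolation of function averages on interval segments. arXiv:2309.00328.

[4] Esseen, C.-G. (1968). On the concentration function of a sum of independent random variables. *Z. Wahrsch. Verw. Gebiete* **9** 290–308.

[5] Gasser, T., Sroka, L. and Jennen-Steinmetz, C. (1986). Residual variance and residual pattern in nonlinear regression. *Biometrika* **73** 625–633.

[6] Guerre, E. and Lavergne, P. (2005). Data-driven rate-optimal specification testing in regression models. *Ann. Statist.* **33** 840–870.

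[7] Horowitz, J.L. and Spokoiny, V.G. (2001). An adaptive, rate-optimal test of a parametric mean-regression model against a nonparametric alternative. *Econometrica* **69** 599–631.

[8] Ingster, Yu.I. (1982). Minimax nonparametric detection of signals in white Gaussian noise. *Problems Inform. Transmission* **18** 130–140.

[9] Ingster, Yu.I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives. I–III. *Math. Methods Statist.* **2** 85–114, 171–189, 249–268.

[10] Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28** 1302–1338.

[11] Spokoiny, V. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.* **24** 2477–2498.

[12] Spokoiny, V. (2001). Data-driven testing the fit of linear models. *Math. Methods Statist.* **10** 465–497. Cited as [S]; statements and numbering refer to the version of October 8, 1999.
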